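# Near Neighbor Search at the Euclidean Exponent via Average Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Near neighbor search in a non-Euclidean space is commonly reduced to the Euclidean case by an embedding. Many spaces of interest have no good bi-Lipschitz embedding, but admit embeddings that preserve distances on average over any given distribution. The known reductions from such embeddings lose in both the approximation factor and the query exponent. This work gives a reduction without that loss. If a metric space has efficiently computable embeddings of pointwise average distortion $D$, then $cD$-approximate search achieves the entire time–space trade-off of data-dependent hashing for $c$-approximate Euclidean search. In particular, it achieves the exponent $1/(2c^2-1)$ for every $c>1$. Pointwise average distortion is efficiently within a factor $4$ of the usual quadratic average distortion, and on finite spaces the two differ by at most $1$. Applications include quadratically smaller exponents for Schatten norms, polynomial preprocessing for Schatten-$p$ with $p>2$, which was left open by Kush, Nikolov and Tang, and sublinear search in CAT(0) cube complexes of any dimension.

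## 1 Introduction

Approximate near neighbor search (Indyk and Motwani, 1998) is the computational primitive behind retrieval and nearest neighbor prediction. Given $n$ points in a metric space and a radius $r$, the task is to preprocess them so that a query within distance $r$ of the data is answered by a data point within distance $cr$. In Euclidean space, data-dependent hashing (Andoni and Razenshteyn, 2015; Andoni et al., 2017) achieves query time $n^{\rho_q+o(1)}$ and space $n^{1+\rho_u+o(1)}$ whenever

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^2-1}. \tag{1}$$

A bi-Lipschitz embedding of distortion $D$ transfers (1) to another space, with approximation factor $cD$. For spaces such as the Schatten classes of matrices, however, this distortion is polynomial in the dimension.

Average distortion (Rabinovich, 2008; Naor, 2014, 2021) can be far smaller, because the embedding may depend on a distribution and only has to preserve its mean squared distance. Its dual notion, the nonlinear spectral gap, was brought into near neighbor search by Andoni et al. (2018). Kush et al. (2021) and Andoni and Cheikhi (2021) then gave efficient reductions from average embeddings. These reductions are much weaker than the bi-Lipschitz one, and they leave open whether preserving distances only on average must cost anything. This study shows that it need not. The table lists approximation factors attainable with space $n^{1+\epsilon}$ and query time $n^\epsilon$.

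| Setting | Earlier bound | This work |
|---|---|---|
| Average distortion $D$ into $\ell_2$ | $O(D^3)$ for fixed $\epsilon$ (Andoni and Cheikhi) | $O(D/\sqrt\epsilon)$ |
| Average distortion $D$ into an $\ell_1$ grid | $O(D(1+\log D)/\epsilon)$ (Kush et al.) | $O(D/\epsilon)$ |
| Schatten-$p$, fixed $1\le p<2$ | $O(\epsilon^{-2/p})$ (Kush et al.) | $O(\epsilon^{-1/p})$ |
| Schatten-$p$, $p>2$ | $O(p/\epsilon)$, exponential preprocessing (Kush et al.) | $O(p/\sqrt\epsilon)$, polynomial preprocessing |

The data structure is a tree of Gaussian filters, as in Andoni et al. (2017). The Euclidean analysis makes progress on a dense cluster by shrinking its enclosing ball. That measure of progress is unavailable when each cluster needs its own embedding. Here each filter is instead built from many small random reweightings of the data, in the manner of stochastic localization (Eldan, 2013), and the embedding is recomputed after each one. The main new ingredient is a penalty in the reweighting, which turns a guarantee about the variance of the data into an exact inequality for every individual near pair. Costs are measured by relative entropies, as in Ahle and Knudsen (2020), and are balanced by the approachability argument of Blackwell (1956).

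## 2 Notation

Let $(\mathcal M,d)$ be a metric space, $B(x,R)$ a closed ball, and $|\cdot|$ the Euclidean norm. All probability measures on $\mathcal M$ are finitely supported. For such a measure $w$ and a map $f$ into Euclidean space, write

$$d_w(x)=\big(\mathbb E_{y\sim w}\,d^2(x,y)\big)^{1/2},\qquad d_w^f(x)=\big(\mathbb E_{y\sim w}|f(x)-f(y)|^2\big)^{1/2}.$$

Thus $d_w^2$ is the Fréchet functional of $w$, and a minimizer is a Fréchet mean. Note that

$$d_w^f(x)^2=|f(x)-\mathbb E_wf|^2+\operatorname{Var}_wf,\qquad \mathbb E_{x\sim w}\,d_w^f(x)^2=2\operatorname{Var}_wf. \tag{2}$$

**Definition 2.1 (Near neighbor search).** A $(C,r)$-near neighbor structure for an $n$-point set $P\subset\mathcal M$ is a randomized data structure with the following property. For each fixed $q$ with $d(q,P)\le r$, it returns a point of $P\cap B(q,Cr)$ with probability at least $2/3$.

**Definition 2.2 (Average distortion).** The space has quadratic average distortion at most $D$ if every $w$ admits a $1$-Lipschitz Euclidean-valued map $f$ on $\mathcal M$ with $\mathbb E_w (d_w^f)^2\ge D^{-2}\,\mathbb E_w d_w^2$.

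**Definition 2.3 (Pointwise average distortion).** The space has pointwise average distortion at most $D$ if every $w$ admits a $1$-Lipschitz Euclidean-valued map $f$ with $d_w^f(x)\ge d_w(x)/D$ for all $x\in\mathcal M$.

A bi-Lipschitz embedding satisfies Definition 2.3 with a single map $f$. Section 3.4 compares Definitions 2.2 and 2.3. The algorithmic form of the latter allows for numerical error.

**Assumption 2.4 (Embedding routine).** Fix $D\ge1$, $r>0$ and $\omega\ge2$. For each fixed $\delta>0$ there is a routine that takes a measure $w$ with $k$ support points and returns, in time $\tau k^\omega$, a map $f$ with

$$|f(x)-f(y)|\le d(x,y)+\delta r,\qquad d_w^f(x)\ge d_w(x)/D-\delta r\qquad(x,y\in\mathcal M).$$

The map $f$ and each point of $\mathcal M$ occupy at most $\tau$ words. Evaluating $f$ or $d$ takes time at most $\tau$.

Time is counted in real arithmetic operations, including elementary functions and Gaussian sampling. For matrices, a symmetric eigendecomposition is charged polynomial time.

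## 3 Theory

Full proofs are given in Appendix B. In Sections 3.1 and 3.2, Assumption 2.4 holds and the metric is scaled so that $r=1$.

### 3.1 Bounded Embeddings at a Single Scale

The variance of an average embedding may come from a few remote points. The first lemma removes this possibility. It plays the role of the weak average distortion of Kush et al. (2021), but loses an arbitrarily small factor.

**Lemma 3.1.** Let $1<c_1<c$. There are constants $K\ge c_1$ and $\zeta\in(0,1)$, depending only on $c,c_1,D$, with the following property. From any $w$ with $k$ support points, one can construct in time $O(\tau k^\omega)$ a map $u$, stored and evaluated at cost $O(\tau)$, such that

- i) $|u(x)|\le K$ for all $x$, and $\mathbb E_wu=0$;
- ii) $|u(x)-u(y)|\le1$ whenever $d(x,y)\le1$;
- iii) $|u(q)|^2+\mathbb E_w|u|^2\ge c_1^2$ whenever $w(B(q,cD))\le\zeta$.

If the condition in iii) fails, a sample from $w$ answers the query with probability greater than $\zeta$.

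### 3.2 Adaptive Filters and Their Costs

Fix $1<c_0<c_1<c$ and put $\alpha=1-c_0^{-2}$. Fix also a time exponent $\rho>0$ and a space exponent $\gamma>1$ with

$$\sqrt\rho+\alpha\sqrt{\gamma-1}\ \ge\ \sqrt{1-\alpha^2}. \tag{3}$$

For $\beta\in(\alpha,1/\alpha)$, let

$$\lambda_1=\frac{1-\alpha\beta}{1-\alpha^2},\qquad \lambda_2=\frac{\beta-\alpha}{1-\alpha^2},\qquad \kappa=\frac{(1-\alpha)\lambda_2}{2}.$$

For vectors $a,b$ and a number $V$, put $z=\lambda_1a+\lambda_2b$ and

$$t=\tfrac12|z-\beta b|^2,\qquad s=\tfrac12|z|^2,\qquad g=\langle z,a\rangle-\tfrac12|a|^2+\kappa(V-|a|^2). \tag{4}$$

Below, $a$ and $b$ are the images of the near neighbor and the query, and $V$ is the variance of the embedded data. The rates $t$ and $s$ measure the growth of query time and space, and $g$ measures the shrinkage of the data set.

**Lemma 3.2.** There is a constant $\sigma>0$ with the following property. For every $\mu\in[0,\infty)^2$, one can choose $\beta=\beta(\mu)$ so that

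$$g\ge\sigma\qquad\text{and}\qquad \mu_1t+\mu_2s\le(\mu_1\rho+\mu_2\gamma)(g-\sigma)$$

whenever $|a-b|\le1$ and $|b|^2+V\ge c_1^2$.

**Definition 3.3 (Adaptive filter).** Let $R\subset\mathcal M$ be finite and nonempty, let $\beta=\beta(\mu)$, let $N$ be a positive integer, and put $\eta=N^{-1/2}$. Start from the uniform measure $w_1$ on $R$. For $j=1,\dots,N^2$:

- i) Apply Lemma 3.1 to $w_j$ to obtain $u_j$.
- ii) Draw an *anchor* from $w_j$ and an independent standard Gaussian vector $\xi_j$.
- iii) With $Z_j$ the normalizing constant, set

$$w_{j+1}(x)=Z_j^{-1}w_j(x)\exp\Big(\eta\langle\xi_j,u_j(x)\rangle-\big(\tfrac12+\kappa\big)\eta^2|u_j(x)|^2\Big).$$

The filter stores the maps, Gaussian vectors and anchors. Its data score and query score are

$$G(x)=\log\big(|R|\,w_{N^2+1}(x)\big),\qquad H(q)=\sum_j\Big(\beta\eta\langle\xi_j,u_j(q)\rangle-\tfrac12\beta^2\eta^2|u_j(q)|^2\Big).$$

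Let $K_1$ be a constant bounding $t,s,g$ over all $\beta$, all $|a|,|b|\le K$ and all $0\le V\le K^2$. A *type* is an integer triple $\theta=(\theta_t,\theta_s,\theta_g)\in[0,K_1N+1]^3$. It is *admissible for $\mu$* if

$$\theta_g\ge\sigma N/2,\qquad \mu_1(\theta_t-\rho\theta_g)+\mu_2(\theta_s-\gamma\theta_g)\le0. \tag{5}$$

**Proposition 3.4 (Filter guarantees).** There is a constant $K_2\ge1$ such that the following hold with $\Lambda=K_2\sqrt N$ for all sufficiently large $N$, uniformly in $R$ and $\mu$.

- i) For every $h$, at most $e^{-h}|R|$ points of $R$ have $G(x)\ge h$.
- ii) For every fixed $q$ and $h$, $\mathbb P[H(q)\ge h]\le e^{-h}$.
- iii) Let $x^*\in R$ and $d(x^*,q)\le1$. There is an admissible type $\theta$ such that, with probability at least $e^{-\theta_s-\Lambda}$, either some anchor lies in $B(q,cD)$, or

$$G(x^*)\ge\theta_g\qquad\text{and}\qquad H(q)\ge\theta_s-\theta_t-\Lambda.$$

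*Sketch of Proof.* i) The weights sum to one. ii) The variable $e^{H(q)}$ has mean one. iii) Shift each $\xi_j$ by $\eta z$. Under the shifted law, the scores and the likelihood ratio follow the rates (4) up to $O(\sqrt N)$. Lemma 3.2 makes the rounded totals admissible. ∎

### 3.3 The Time–Space Trade-off

**Theorem 3.5 (Euclidean exponents from average distortion).** Suppose Assumption 2.4 holds. Fix $c>1$, exponents $\rho_q,\rho_u\ge0$ satisfying (1), and $\epsilon>0$. Every $n$-point subset of $\mathcal M$ has a $(cD,r)$-near neighbor structure with

- expected query time $O(\tau n^{\rho_q+\epsilon})$;
- space $O(\tau n^{1+\rho_u+\epsilon})$;
- preprocessing time $O(\tau n^{\max\{\omega,\,1+\rho_u\}+\epsilon})$.

The implied constants and the required accuracy $\delta$ depend only on $c,D,\rho_q,\rho_u,\omega,\epsilon$.

*Sketch of Proof.* i) Each node of a tree draws enough filters of every admissible type to keep the near pair together. ii) Each node takes $\mu$ to be the current overspending in time and space. iii) Condition (5) keeps that overspending at $o(\log n)$ on every branch. ∎

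**Implications:** For every approximation factor $C>D$, one may take

$$\rho_q=\rho_u=\frac{D^2}{2C^2-D^2}. \tag{6}$$

For the same $C$, query time $n^\epsilon$ is possible with polynomial space, and sublinear query time is possible with space $n^{1+\epsilon}$. These are the exponents that (1) would give if a bi-Lipschitz embedding of distortion $D$ existed. At $D=1$ they match the lower bounds for restricted hashing models (Andoni and Razenshteyn, 2016; Andoni et al., 2017).

### 3.4 Auxiliary Statements

The next statement makes Theorem 3.5 applicable to ordinary average embeddings.

**Proposition 3.6 (Comparison of distortions).**

- i) Quadratic average distortion $D_0\ge1$ implies pointwise average distortion at most $1+2\sqrt2D_0\le4D_0$. The conversion uses one embedding, one extra coordinate and $O(k^2)$ distance evaluations.
- ii) If $\mathcal M$ is finite, the bound improves to $D_0+1$, with no claim of efficiency.
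- iii) Suppose every $w$ admits a $1$-Lipschitz map $f$ into a scaled copy of $(\{0,\dots,U\}^m,\ell_1)$ with $\mathbb E_{w\otimes w}\|f(x)-f(y)\|_1\ge\mathbb E_{w\otimes w}d(x,y)/D_1$. Then $(\mathcal M,\sqrt d)$ has quadratic average distortion $O(\sqrt{D_1})$, at an additional evaluation cost of $O(m\log(2U))$.

**Implications:** By (6), efficient embeddings with quadratic average distortion $D_0$ give the exponent $O(D_0^2/C^2)$. Efficient embeddings into an $\ell_1$ grid give the exponent $O(D_1/C)$. These are the first two rows of the table.

## 4 Applications

### 4.1 Schatten Norms

Let $\|X\|_p$ be the $\ell_p$ norm of the singular values of a real $m\times m$ matrix. Andoni et al. (2018) and Kush et al. (2021) use a shifted Mazur map for this space. For $p>2$ their shift comes from a topological degree argument, and Kush et al. pose the efficient computation of a good shift as an open problem. The next result shows that a coarse Fréchet mean is a good shift.

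**Proposition 4.1.**

- i) For $2\le p<\infty$, the Schatten-$p$ distance has pointwise average distortion at most $6p$. The embedding is constructed with $O(pk)$ eigendecompositions and evaluated with one.
- ii) For $1\le p<2$, the metric $\|X-Y\|_p^{p/2}$ has pointwise average distortion bounded by a constant depending only on $p$. The embedding is constructed in time $O(km^2)$ and evaluated with one eigendecomposition.

*Sketch of Proof.* i) Squared increments of the Mazur map dominate the monotonicity form of the gradient of $\|\cdot\|_p^2$. This gradient averages to nearly zero at an approximate Fréchet mean. ii) The inverse Mazur map is Lipschitz on balls, so centering at the arithmetic mean suffices. ∎

Substitution into (6) gives the following.

**Corollary 4.2.** Schatten-$p$ near neighbor search with approximation $C$ admits polynomial preprocessing, query time $\operatorname{poly}(m)\,n^{\rho+\epsilon}$ and space $\operatorname{poly}(m)\,n^{1+\rho+\epsilon}$, where

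$$\rho=\frac{18p^2}{C^2-18p^2}\quad(p\ge2,\ C>6p),\qquad\qquad \rho=O_p(C^{-p})\quad(1\le p<2).$$

For the nuclear norm, the exponent improves from $O(C^{-1/2})$ to $O(C^{-1})$, the order attained by hashing in its subspace $\ell_1$. For vectors in $\ell_p$, a logarithmic dependence on $p$ is known by a different method (Andoni and Shekel Nosatzki, 2025), and no improvement in that parameter is claimed.

### 4.2 CAT(0) Cube Complexes

Every finite CAT(0) cube complex is described by a poset with inconsistent pairs $(\{1,\dots,m\},\prec,\smile)$ (Ardila et al., 2012). It is the set

$$\mathcal K=\{x\in[0,1]^m:\ (1-x_i)x_j=0\text{ if }i\prec j,\quad x_ix_j=0\text{ if }i\smile j\}$$

with its intrinsic Euclidean length metric. It may have exponentially many cubes in $m$.

**Proposition 4.3.** Every such complex has pointwise average distortion at most $2$. For each $C>2$, it admits $(C,r)$-near neighbor search with polynomial preprocessing, query time $\tau n^{\rho+\epsilon}$ and space $\tau n^{1+\rho+\epsilon}$. Here $\rho=2/(C^2-2)$ and $\tau=\operatorname{poly}(m,\log(2+1/r))$.

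*Sketch of Proof.* i) Contract the complex toward the Fréchet mean. ii) After rescaling, the variance inequality limits the loss to $\sqrt2$. iii) At small distances, the coordinates of $\mathcal K$ lose another factor $\sqrt2$. ∎

Passing to the local geometry at a barycenter is a technique of Wang (1998) and Izeki and Nayatani (2005), applied to cube complexes by Fujiwara and Toyoda (2012). The local factor $\sqrt2$ appears for tree space in Amenta et al. (2007).

## 5 Conclusion

For the hashing trade-off (1), it is enough that an embedding preserve the Fréchet functional of one distribution at a time. Such embeddings give the same approximation factor and exponents as bi-Lipschitz embeddings of equal distortion. For Schatten-$p$ norms with $p>2$ and for CAT(0) cube complexes, constructing them amounts to approximating a Fréchet mean.

**Limitations:** No new lower bound is proved, and a particular space may admit better exponents by other methods. The exact constant concerns pointwise average distortion, while the efficient conversion from ordinary average distortion loses a factor of up to $4$. The guarantees hold for each fixed query in a real arithmetic model. The overhead $\exp(O(\log^{3/4}n))$ has not been optimized.

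## References

- Ahle, T. D. and Knudsen, J. B. T. (2020). Subsets and supermajorities: Optimal hashing-based set similarity search. *FOCS*.
- Amenta, N., Godwin, M., Postarnakevich, N. and St. John, K. (2007). Approximating geodesic tree distance. *Inform. Process. Lett.*
- Andoni, A. and Cheikhi, D. (2021). From average embeddings to nearest neighbor search. arXiv:2105.05761.
- Andoni, A., Laarhoven, T., Razenshteyn, I. and Waingarten, E. (2017). Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*.
- Andoni, A., Naor, A., Nikolov, A., Razenshteyn, I. and Waingarten, E. (2018). Data-dependent hashing via nonlinear spectral gaps. *STOC*.
- Andoni, A. and Razenshteyn, I. (2015). Optimal data-dependent hashing for approximate near neighbors. *STOC*.
- Andoni, A. and Razenshteyn, I. (2016). Tight lower bounds for data-dependent locality-sensitive hashing. *SoCG*.
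- Andoni, A. and Shekel Nosatzki, N. (2025). Embeddings into similarity measures for nearest neighbor search. *FOCS*.
- Ardila, F., Owen, M. and Sullivant, S. (2012). Geodesics in CAT(0) cubical complexes. *Adv. Appl. Math.*
- Ball, K., Carlen, E. and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- Fujiwara, K. and Toyoda, T. (2012). Random groups have fixed points on CAT(0) cube complexes. *Proc. Amer. Math. Soc.*
- Hayashi, K. (2017). A polynomial time algorithm to compute geodesics in CAT(0) cubical complexes. arXiv:1710.09932.
- Indyk, P. and Motwani, R. (1998). Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*.
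- Izeki, H. and Nayatani, S. (2005). Combinatorial harmonic maps and discrete-group actions on Hadamard spaces. *Geom. Dedicata*.
- Kush, D., Nikolov, A. and Tang, H. (2021). Near neighbor search via efficient average distortion embeddings. *SoCG*; arXiv:2105.04712.
- Naor, A. (2014). Comparison of metric spectral gaps. *Anal. Geom. Metr. Spaces*.
- Naor, A. (2021). An average John theorem. *Geom. Topol.*
- Rabinovich, Y. (2008). On average distortion of embedding metrics into the line. *Discrete Comput. Geom.*
- Ricard, É. (2015). Hölder estimates for the noncommutative Mazur maps. *Arch. Math.*
- Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.

## Appendix A: Intuition for the Penalized Reweighting

This appendix is informal and is not used in the proofs. With $\kappa=0$, the filter performs a Bayesian update for a noisy observation of $u_j(x)$. A near pair with images $a,b$ is cheap to keep together when $|a-b|^2$ is small compared with $|a|^2+|b|^2$. The embedding, however, only bounds $V+|b|^2$ from below. A point close to the embedded mean therefore falls behind in proportion to $V-|a|^2$.

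The penalty credits each point at exactly this rate. Since $V-|u_j(x)|^2$ has mean zero under $w_j$, the credit is paid for by the other points. The weights need not remain a posterior distribution, because the bound on the number of surviving points uses only that they sum to one.

## Appendix B: Proofs

### B.1 Proofs for Section 3.1

*Proof for Lemma 3.1.* Choose $\zeta\in(0,1/4)$ and $\delta\in(0,1)$ such that

$$c\sqrt{1-2\zeta}-\delta\ge(1+\delta)c_1,$$

and put $L=5cD/\sqrt\zeta$. It suffices to find a map $v$ with $|v|\le3L$ and $|v(x)-v(y)|\le d(x,y)+\delta$, such that $d_w^v(q)\ge(1+\delta)c_1$ whenever $w(B(q,cD))\le\zeta$. By (2), the map $u=(v-\mathbb E_wv)/(1+\delta)$ then works with $K=6L$. Again by (2), the last requirement on $v$ holds automatically if $\operatorname{Var}_wv\ge c^2$.

Let $B(o,\Delta)$ be a smallest ball that is centered in $\operatorname{supp}w$ and has mass at least $1-\zeta$. It is found in time $O(\tau k^2)$ by weighted selection at each center.

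For a set $S$ of positive mass, let $f_S$ be the output of the routine for $w$ conditioned on $S$, translated so that $f_S(o)=0$. Multiplying its guarantee by $\sqrt{w(S)}\le1$ gives, for all $x$,

$$\Big(\int_S|f_S(x)-f_S(y)|^2dw(y)\Big)^{1/2}\ge\frac1D\Big(\int_Sd^2(x,y)\,dw(y)\Big)^{1/2}-\delta. \tag{7}$$

Let $\Pi_h$ denote the projection onto the Euclidean ball of radius $h$ about the origin. It is $1$-Lipschitz.

*Case 1: $\Delta\le L$.* Take $S=B(o,L)$ and $v=\Pi_{3L}f_S$. On $S$ one has $|f_S|\le2L$, so $v=f_S$ there. If $|f_S(q)|>3L$, then $|v(q)-v(y)|\ge L$ for $y\in S$, and $d_w^v(q)\ge L/2\ge c$. Otherwise $v(q)=f_S(q)$. The set $S\setminus B(q,cD)$ has mass at least $1-2\zeta$, so (7) gives $d_w^v(q)\ge c\sqrt{1-2\zeta}-\delta$.

*Case 2: $\Delta>L$ and $w(B(o,2\Delta))\le1-\zeta/2$.* Take $v(x)=\min\{(d(x,o)-\Delta)_+,L\}$. This function vanishes on mass at least $3/4$ and equals $L$ on mass at least $\zeta/2$. Hence $\operatorname{Var}_wv\ge3\zeta L^2/8\ge c^2$.

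*Case 3: $\Delta>L$ and $w(B(o,2\Delta))>1-\zeta/2$.* Take $S=B(o,2\Delta)$ and $v=(L/\Delta)\Pi_{3\Delta}f_S$. The projection is inactive on $S$. By minimality of $\Delta$, every $x\in\operatorname{supp}w$ satisfies $w\{y:d(x,y)\ge\Delta\}>\zeta$, and at least $\zeta/2$ of this mass lies in $S$. For $x\in S\cap\operatorname{supp}w$, (7) therefore gives

$$d_w^v(x)\ge\frac L\Delta\Big(\sqrt{\zeta/2}\,\frac\Delta D-\delta\Big)\ge\frac{5c}{\sqrt2}-1\ge2c.$$

By (2), $\operatorname{Var}_wv\ge\frac12\cdot\frac34\cdot4c^2\ge c^2$. ∎

### B.2 Proofs for Section 3.2

*Proof for Lemma 3.2.* The coefficients satisfy $\lambda_1+\alpha\lambda_2=1$ and $\alpha\lambda_1+\lambda_2=\beta$. Also $s-t=\beta\langle z,b\rangle-\frac12\beta^2|b|^2$. Therefore

$$\begin{aligned}
\lambda_1g+\frac{\lambda_2}{\beta}(s-t)-s
&=\tfrac12\big(|z|^2-\lambda_1|a|^2-\beta\lambda_2|b|^2\big)+\lambda_1\kappa(V-|a|^2)\\
&=\tfrac12\lambda_1\lambda_2\big(2\langle a,b\rangle-\alpha|a|^2-\alpha|b|^2+(1-\alpha)(V-|a|^2)\big)\\
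&=\tfrac12\lambda_1\lambda_2\big((1-\alpha)(|b|^2+V)-|a-b|^2\big).
\end{aligned}$$

Put $\nu(\beta)=(\nu_1,\nu_2)=\big(\lambda_2/(\beta\lambda_1),\ \alpha/\beta\big)$. Dividing by $\lambda_1$ gives the identity

$$g=\nu_1t+\nu_2s+\tfrac12\lambda_2\big((1-\alpha)(|b|^2+V)-|a-b|^2\big). \tag{8}$$

By (3) and the Cauchy–Schwarz inequality,

$$1-\alpha^2\le\big(\nu_1\rho+\nu_2(\gamma-1)\big)\Big(\frac1{\nu_1}+\frac{\alpha^2}{\nu_2}\Big)=\big(\nu_1\rho+\nu_2(\gamma-1)\big)\frac{\beta}{\lambda_2}.$$

Since $(1-\alpha^2)\lambda_2/\beta=1-\nu_2$, it follows that

$$\nu_1\rho+\nu_2\gamma\ge1. \tag{9}$$

As $\beta$ increases from $\alpha$ to $1/\alpha$, the ratio $\nu_1/\nu_2$ increases continuously from $0$ to $\infty$. Moreover, $\nu_2\to1$ at the left endpoint and $\nu_1\to\infty$ at the right endpoint. Choose interior points $\beta_-<\beta_+$ with $\nu_2(\beta_-)\ge1/\gamma$ and $\nu_1(\beta_+)\ge1/\rho$. Set

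$$\sigma=\tfrac12\lambda_2(\beta_-)\,(c_1^2/c_0^2-1)>0.$$

For $\beta\in[\beta_-,\beta_+]$, (8) gives $0\le\nu_1t+\nu_2s\le g-\sigma$. Together with (9), this proves both claims when $\mu$ is a nonnegative multiple of $\nu(\beta)$.

At $\beta_-$ one also has $s\le\gamma(g-\sigma)$, which is the claim for $\mu=(0,1)$. The claim is linear in $\mu$, so $\beta_-$ serves the whole cone spanned by $(0,1)$ and $\nu(\beta_-)$. Likewise $t\le\rho(g-\sigma)$ at $\beta_+$, which therefore serves the cone spanned by $(1,0)$ and $\nu(\beta_+)$. These cases cover the quadrant. ∎

*Proof for Proposition 3.4.* Part i) follows from $\sum_{x\in R}e^{G(x)}=|R|$. For ii), the map $u_j$ is chosen before $\xi_j$ is drawn. Each factor of $e^{H(q)}$ thus has conditional mean one, and Markov's inequality applies.

For iii), the anchors do not affect the weights, so they may be drawn last. Call step $j$ *rich* if $w_j(B(q,cD))>\zeta$. Define

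$$(a_j,b_j,V_j)=\begin{cases}\big(u_j(x^*),\,u_j(q),\,\mathbb E_{w_j}|u_j|^2\big)&\text{if step $j$ is not rich},\\ (0,0,c_1^2)&\text{if it is rich}.\end{cases}$$

By Lemma 3.1, this triple always satisfies the hypotheses of Lemma 3.2. Let $z_j,t_j,s_j,g_j$ be the corresponding quantities in (4). They are determined before $\xi_j$ is drawn. Put $(\bar t,\bar s,\bar g)=\eta^2\sum_j(t_j,s_j,g_j)$. Since $\eta^2N^2=N$, every outcome satisfies

$$\bar t,\bar s,\bar g\in[0,K_1N],\qquad \bar g\ge\sigma N,\qquad \mu_1\bar t+\mu_2\bar s\le(\mu_1\rho+\mu_2\gamma)(\bar g-\sigma N). \tag{10}$$

*Change of measure.* Let $\tilde{\mathbb P}$ be the law under which $\tilde\xi_j=\xi_j-\eta z_j$ is conditionally standard Gaussian. Define

$$M_1=\eta\sum_j\langle\tilde\xi_j,z_j\rangle,\qquad M_2=\beta\eta\sum_j\langle\tilde\xi_j,b_j\rangle,\qquad M_3=\eta\sum_j\langle\tilde\xi_j,a_j\rangle.$$

Under $\tilde{\mathbb P}$ these are martingale sums of variance $O(N)$. By Chebyshev's inequality there is a constant $K_3$ such that each satisfies $|M_i|\le K_3\sqrt N$ with probability at least $7/8$. Furthermore,

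$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=\bar s+M_1. \tag{11}$$

*Normalizing constants.* Condition on everything preceding $\xi_j$. Use $\mathbb E_{w_j}u_j=0$ and the bound $e^h\le1+h+h^2$ for $|h|\le1$. For large $N$ this gives

$$\tilde{\mathbb E}[Z_j\mid\text{past}]=\mathbb E_{w_j}\exp\big(\eta^2\langle z_j,u_j\rangle-\kappa\eta^2|u_j|^2\big)\le\exp\big(-\kappa\eta^2\,\mathbb E_{w_j}|u_j|^2+O(\eta^4)\big).$$

Since $\eta^4N^2=1$, the product $\prod_jZ_j\exp(\kappa\eta^2\mathbb E_{w_j}|u_j|^2)$ has expectation $O(1)$. By Markov's inequality, with $\tilde{\mathbb P}$-probability at least $7/8$,

$$-\sum_j\log Z_j\ge\kappa\eta^2\sum_j\mathbb E_{w_j}|u_j|^2-O(1). \tag{12}$$

Let $E$ be the event that (12) and the three martingale bounds hold, so that $\tilde{\mathbb P}(E)\ge1/2$. If $E$ occurs and no step is rich, then

$$H(q)=\bar s-\bar t+M_2\ge\bar s-\bar t-K_3\sqrt N$$

and

$$G(x^*)=\eta^2\sum_j\Big(\langle z_j,a_j\rangle-\big(\tfrac12+\kappa\big)|a_j|^2\Big)+M_3-\sum_j\log Z_j\ \ge\ \bar g-O(\sqrt N).$$

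*Choice of a type.* By (10), the random triple $(\lfloor\bar t\rfloor,\lfloor\bar s\rfloor,\lceil\bar g-\sigma N/2\rceil)$ is always admissible. It takes $O(N^3)$ values. Hence there is a fixed admissible $\theta$ such that the part $E_\theta$ of $E$ on which the triple equals $\theta$ has $\tilde{\mathbb P}$-probability $\Omega(N^{-3})$. By (11),

$$\mathbb P(E_\theta)\ge\Omega(N^{-3})\,e^{-\theta_s-1-K_3\sqrt N}.$$

On $E_\theta$, if no step is rich, both score inequalities in iii) hold for large $N$ and $K_2$. If some step is rich, its anchor lies in $B(q,cD)$ with conditional probability greater than $\zeta$. The event in iii) therefore has probability at least $\zeta\,\mathbb P(E_\theta)$. This is at least $e^{-\theta_s-\Lambda}$ for a sufficiently large constant $K_2$. ∎

### B.3 Proofs for Section 3.3

*Proof for Theorem 3.5.* Scale so that $r=1$, and put $\rho=\rho_q+\epsilon/2$ and $\gamma=1+\rho_u+\epsilon/2$. Dividing (1) by $c^2$ shows that (3) holds strictly with $\alpha=1-c^{-2}$. By continuity it holds with $\alpha=1-c_0^{-2}$ for some $c_0\in(1,c)$. Fix $c_1\in(c_0,c)$ and take $N=\lceil\sqrt{\log n}\rceil$. One may assume that $n$ is large, since bounded $n$ is handled by a linear scan.

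*Construction.* Each node has a nonempty set $R\subseteq P$ and a label $\Theta=(\Theta_t,\Theta_s,\Theta_g)$, the sum of the types on its path from the root. The root has set $P$ and label $0$. At each node define

$$e=(\Theta_t-\rho\Theta_g,\ \Theta_s-\gamma\Theta_g),\qquad \mu=e_+,$$

where the positive part is taken coordinatewise. For each type $\theta$ admissible for $\mu$, the node draws and stores $\lceil \exp(\theta_s+2\Lambda)\rceil$ independent filters on $R$ with parameter $\beta(\mu)$. Each such filter has a child with label $\Theta+\theta$ and set $\{x\in R:G(x)\ge\theta_g\}$, provided this set is nonempty. The sets and weights are discarded after preprocessing.

A query starts at the root. At each visited node it tests every anchor and returns any that lies within distance $cD$. Otherwise it visits every child whose filter satisfies $H(q)\ge\theta_s-\theta_t-\Lambda$. Storing or processing one node costs $\tau \exp(O(N))=\tau n^{o(1)}$.

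*Depth and labels.* By Proposition 3.4 i), every node satisfies $1\le|R|\le n\exp(-\Theta_g)$. Thus $\Theta_g\le\log n$. By (5), the depth is at most

$$\ell=\frac{2\log n}{\sigma N}=O(\sqrt{\log n}).$$

Along an edge, $e$ changes by a vector $v$ with $|v|=O(N)$, and (5) gives $\langle e_+,v\rangle\le0$. The number $|e_+|$ is the distance from $e$ to the nonpositive quadrant, so

$$|(e+v)_+|^2\le|e_++v|^2\le|e_+|^2+O(N^2).$$

Hence $|e_+|=O(N\sqrt\ell)$ at every node, which gives

$$\Theta_t\le\rho\Theta_g+O(\log^{3/4}n),\qquad \Theta_s\le\gamma\Theta_g+O(\log^{3/4}n). \tag{13}$$

*Resources.* There are $\exp(O(\ell\log N))=n^{o(1)}$ sequences of types of length at most $\ell$, and $\Lambda\ell=O(\log^{3/4}n)$. Fix an admissible sequence with sum $\Theta$.

At most $\exp(\Theta_s+3\Lambda\ell)$ nodes have this sequence. By (13), this number is at most $\exp(\gamma\Theta_g)\,n^{o(1)}\le n^{\gamma+o(1)}$, which bounds the space.

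Each of these nodes is built in time $\tau n^{o(1)}(n\exp(-\Theta_g))^\omega$. Since $0\le\Theta_g\le\log n$, their total construction time is at most $\tau n^{\max\{\omega,\gamma\}+o(1)}$.

By Proposition 3.4 ii), a visited node has in conditional expectation at most $\exp(\theta_t+4\Lambda)$ visited children of type $\theta$. The expected number of visited nodes with the fixed sequence is therefore at most $\exp(\Theta_t+4\Lambda\ell)\le n^{\rho+o(1)}$. Summing over the sequences proves the three resource bounds.

*Correctness.* Let $x^*\in P$ satisfy $d(x^*,q)\le1$. Consider a node that contains $x^*$ and whose path passes all the query tests. Conditionally on its ancestors, its filters are fresh. Among the filters of the type supplied by Proposition 3.4 iii), at least one realizes the event in that statement, except with probability at most $\exp(-\exp\Lambda)$. The first such filter provides either a valid anchor or a child with the same two properties.

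Repeat this argument from the root. The depth is at most $\ell$, so the process reaches a valid anchor except with probability $(\ell+1)\exp(-\exp\Lambda)=o(1)$. ∎

### B.4 Proofs for Section 3.4

*Proof for Proposition 3.6.* Write $S_w^2=\mathbb E_{w\otimes w}d^2$.

i) Let $f$ be an average embedding for $w$. By (2), $S_w\le\sqrt2D_0\,d_w^f(x)$ for all $x$. Choose $o\in\operatorname{supp}w$ with $d_w(o)\le S_w$, and let $h=d(\cdot,o)$. Since $d(x,y)\le|h(x)-h(y)|+2h(y)$, Minkowski's inequality gives

$$d_w(x)\le d_w^h(x)+A\,d_w^f(x),\qquad A=2\sqrt2D_0.$$

The map $F=(h,\sqrt Af)/\sqrt{1+A}$ is $1$-Lipschitz. By convexity of the square, $d_w^F\ge(d_w^h+Ad_w^f)/(1+A)\ge d_w/(1+A)$.

ii) The matrices $(|f(x)-f(y)|^2)_{x,y}$ of $1$-Lipschitz Euclidean-valued maps form a compact convex set. By the minimax theorem, it suffices to find for each second measure $w'$ such a map with

$$\mathbb E_{w'\otimes w}|f(x)-f(y)|^2\ge\frac{S^2}{(D_0+1)^2},\qquad S^2=\mathbb E_{w'\otimes w}d^2.$$

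The function $d_w$ is $1$-Lipschitz. Its norms in $L^2(w')$ and $L^2(w)$ are $S$ and $S_w$. If $S_w\le SD_0/(D_0+1)$, then $f=d_w$ works by the reverse triangle inequality. The same holds with $w$ and $w'$ exchanged.

In the remaining case, the mixture $\pi=(w+w')/2$ has $S_\pi\ge SD_0/(D_0+1)$. An average embedding $f$ for $\pi$ then gives

$$\mathbb E_{w'\otimes w}|f(x)-f(y)|^2=\operatorname{Var}_wf+\operatorname{Var}_{w'}f+|\mathbb E_wf-\mathbb E_{w'}f|^2\ge2\operatorname{Var}_\pi f\ge\frac{S_\pi^2}{D_0^2}.$$

iii) Apply to each coordinate the standard helix $h(a)=(2^{j/2}e^{\mathrm ia/2^j})_{0\le j\le\lceil\log_2U\rceil}$. For integers at distance $b\in[1,U]$,

$$|h(a)-h(a')|^2=\sum_j2^{j+2}\sin^2(b/2^{j+1}).$$

The sum is at most $\sum_j\min\{2^{j+2},b^22^{-j}\}=O(b)$. The term with $2^{j-1}<b\le2^j$ is $\Omega(b)$. Summing over coordinates and rescaling proves the claim. ∎

### B.5 Proofs for Section 4

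*Proof for Proposition 4.1.* The map $X\mapsto2^{-1/p}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ is an isometry, so it suffices to treat symmetric matrices. Write $\|\cdot\|=\|\cdot\|_p$, use the trace inner product, and let $|\cdot|$ denote the Frobenius norm. The scalar function $a^{\langle h\rangle}=\operatorname{sign}(a)|a|^h$ is applied to matrices spectrally.

i) For $X\ne0$ put $\hat X=X/\|X\|$, and define

$$F(X)=\|X\|\,\hat X^{\langle p/2\rangle},\qquad J(X)=\|X\|\,\hat X^{\langle p-1\rangle},$$

with $F(0)=J(0)=0$. Then $|F(X)|=\|J(X)\|_{p'}=\|X\|$, where $p'=p/(p-1)$. Also $\langle J(X),X\rangle=\|X\|^2$, and $J$ is the gradient of $\frac12\|\cdot\|^2$.

*Two inequalities.* For real $a,b$,

$$\tfrac12(a-b)\big(a^{\langle p-1\rangle}-b^{\langle p-1\rangle}\big)\le\big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2\le\tfrac{p^2}4\big(|a|^{p-2}+|b|^{p-2}\big)(a-b)^2. \tag{14}$$

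The upper bound follows from the mean value theorem. For the lower bound, use

$$2|ab|^{p/2}\le|a||b|^{p-1}+|b||a|^{p-1}\le|a|^p+|b|^p,$$

taking the first inequality when the signs agree and the second when they differ.

Let $\|X\|=\|Y\|=1$, with orthonormal eigenpairs $(a_i,e_i)$ and $(b_j,e'_j)$. For every function $\phi$,

$$e_i^\top(\phi(X)-\phi(Y))e'_j=(\phi(a_i)-\phi(b_j))\langle e_i,e'_j\rangle.$$

Apply (14) to $(a_i,b_j)$ and sum with weights $\langle e_i,e'_j\rangle^2$. By Hölder's inequality for traces,

$$\sum_{i,j}|a_i|^{p-2}(a_i-b_j)^2\langle e_i,e'_j\rangle^2=\operatorname{tr}\big((X^2)^{(p-2)/2}(X-Y)^2\big)\le\|X-Y\|^2,$$

and the same holds with $|b_j|^{p-2}$. On the unit sphere, therefore,

$$\tfrac12\langle J(X)-J(Y),X-Y\rangle\le|F(X)-F(Y)|^2\le\tfrac{p^2}2\|X-Y\|^2.$$

For general nonzero $X,Y$, expansion gives

$$\begin{aligned}|F(X)-F(Y)|^2&=(\|X\|-\|Y\|)^2+\|X\|\|Y\|\,|F(\hat X)-F(\hat Y)|^2,\\ \langle J(X)-J(Y),X-Y\rangle&=(\|X\|-\|Y\|)^2+\|X\|\|Y\|\,\langle J(\hat X)-J(\hat Y),\hat X-\hat Y\rangle.\end{aligned}$$

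Since $\|\hat X-\hat Y\|\le2\|X-Y\|/\max\{\|X\|,\|Y\|\}$ and $1+2p^2\le(3p/2)^2$, all $X,Y$ satisfy

$$\tfrac12\langle J(X)-J(Y),X-Y\rangle\le|F(X)-F(Y)|^2\le(3p/2)^2\|X-Y\|^2. \tag{15}$$

*Computing the shift.* Let $Y\sim w$, and put $\Phi(O)=\mathbb E\|Y-O\|^2$ and $W(O)=\mathbb EJ(Y-O)$. The goal is a matrix $O$ with

$$\|W(O)\|_{p'}\le\tfrac12\sqrt{\Phi(O)}. \tag{16}$$

Ball et al. (1994) prove that $\|X+Z\|^2+\|X-Z\|^2\le2\|X\|^2+2(p-1)\|Z\|^2$ for $p\ge2$. Combined with convexity, this gives

$$\|X-Z\|^2\le\|X\|^2-2\langle J(X),Z\rangle+2(p-1)\|Z\|^2.$$

Suppose (16) fails. Let $U$ be the multiple of $W^{\langle p'-1\rangle}$ with $\|U\|=1$ and $\langle W,U\rangle=\|W\|_{p'}$. Replacing $O$ by $O+\|W\|_{p'}U/(2(p-1))$ decreases $\Phi$ by at least

$$\frac{\|W\|_{p'}^2}{2(p-1)}\ge\frac{\Phi(O)}{8p}.$$

The starting point $O=\mathbb EY$ has $\Phi(O)\le4\min\Phi$, by Jensen's and Minkowski's inequalities. Hence (16) is reached within $12p$ steps.

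*Distortion.* Translate so that $O=0$. For any $X$, put $a=\|X\|$ and $b=\sqrt{\Phi(0)}$. By (15) and (16),

$$2\,d_w^F(X)^2\ge a^2+b^2-\langle J(X),\mathbb EY\rangle-\langle W,X\rangle\ge a^2+b^2-\tfrac32ab\ge\tfrac18(a+b)^2.$$

Since $d_w(X)\le a+b$, it follows that $d_w^F(X)\ge d_w(X)/4$. Dividing $F$ by $3p/2$ gives distortion $6p$.

ii) Translate so that $\mathbb EY=0$, and let $F(X)=X^{\langle p/2\rangle}$. Ricard (2015) proves that the Mazur map from Schatten-$p_1$ to Schatten-$p_2$ is $\min\{1,p_1/p_2\}$-Hölder on the unit ball for $1\le p_1,p_2<\infty$, with a constant independent of the dimension. Apply this in both directions between $p$ and $2$. By homogeneity, there is a constant $A=A(p)$ such that

$$|F(X)-F(Y)|\le A\|X-Y\|^{p/2},$$

$$\|X-Y\|^p\le A^p|F(X)-F(Y)|^p\big(\|X\|^p+\|Y\|^p\big)^{1-p/2}.$$

Fix $X$ and put $b=\mathbb E\|X-Y\|^p$. Jensen's inequality gives $\|X\|^p\le b$, and Minkowski's inequality then gives $\mathbb E\|Y\|^p\le2^pb\le4b$. By Hölder's inequality,

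$$b\le A^p\,d_w^F(X)^p\,(5b)^{1-p/2}.$$

Thus $d_w^F(X)^2\ge b/(5A^2)$. The map $F/A$ has pointwise average distortion at most $\sqrt5A^2$ for the metric $\|X-Y\|^{p/2}$. ∎

*Proof for Proposition 4.3.* Three facts about complete CAT(0) spaces are used (Sturm, 2003). Let $o$ be the Fréchet mean of $w$ and put $S=d_w(o)$.

- The distance between two geodesics parametrized on $[0,1]$ is a convex function of the parameter.
- The variance inequality $d_w(x)^2\ge d^2(x,o)+S^2$ holds for every $x$.
- The inductive mean $o_T$ of $T$ independent samples satisfies $\mathbb Ed^2(o_T,o)\le S^2/T$. It is obtained by moving a fraction $1/j$ of the way toward the $j$th sample.

*Local comparison.* Always $|x-y|\le d(x,y)$. The first claim is that

$$d(x,y)\le\sqrt2\,|x-y|\qquad\text{whenever }\|x-y\|_\infty<1. \tag{17}$$

Each constraint defining $\mathcal K$ says that coordinate $i$ equals $\varepsilon_i$ or coordinate $j$ equals $\varepsilon_j$, for some $\varepsilon_i,\varepsilon_j\in\{0,1\}$. Suppose both coordinates differ between $x$ and $y$. The indices can then be named so that $x_j=\varepsilon_j$ and $y_i=\varepsilon_i$. In that case draw an arrow $i\to j$. An index with both an incoming and an outgoing arrow would change by exactly $1$, which is excluded.

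First move all coordinates without an incoming arrow linearly from their values in $x$ to their values in $y$. Then move the remaining coordinates. A constraint with arrow $i\to j$ is satisfied by $j$ in the first phase and by $i$ in the second. A constraint in which at most one coordinate changes is satisfied throughout by an unchanged coordinate. The path thus lies in $\mathcal K$. It consists of two orthogonal segments, which proves (17).

*Embedding.* Each point is joined to the origin by lowering its nonzero coordinates one at a time, maximal elements first. Hence $\operatorname{diam}\mathcal K\le2m$. Put $h=1/(4m)$, let $x^h$ be the point at fraction $h$ of the geodesic from $o$ to $x$, and define $f(x)=x^h/h\in\mathbb R^m$. Convexity gives $d(x^h,y^h)\le h\,d(x,y)\le1/2$. So $f$ is $1$-Lipschitz, and (17) applies to all contracted pairs.

Let $y\sim w$. For every $z$, Minkowski's inequality gives

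$$S\le d_w(z)\le\big(\mathbb Ed^2(z,y^h)\big)^{1/2}+(1-h)S.$$

Since $\mathbb Ed^2(o,y^h)=h^2S^2$, the point $o$ is also the Fréchet mean of $y^h$. By (17) and the variance inequality for $y^h$,

$$d_w^f(x)^2\ge\frac{\mathbb Ed^2(x^h,y^h)}{2h^2}\ge\frac{d^2(x,o)+S^2}{2}\ge\frac{(d(x,o)+S)^2}{4}\ge\frac{d_w(x)^2}{4}.$$

This proves the distortion bound.

*Computation.* Hayashi (2017, Theorem 3.10) computes a path from $x$ to $y$ of length at most $d(x,y)+\varepsilon$ in time $O(m^7\log(m/\varepsilon))$. By the CAT(0) inequality, the point at any given fraction of this path has squared distance at most $((d(x,y)+\varepsilon)^2-d^2(x,y))/4$ from the corresponding point of the geodesic. Points on geodesics can therefore be computed in time polynomial in $m$ and the logarithm of the inverse accuracy.

Fix $\delta\in(0,1/4)$. Compute $O(\log n)$ independent inductive means with $T=\lceil(12/(\delta h))^2\rceil$. By Markov's and Hoeffding's inequalities, more than half of them lie within $2S/\sqrt T$ of $o$, except with probability $n^{-A}$ for any prescribed constant $A$. Select the one at the center of the smallest ball containing more than half of them. It lies within $6S/\sqrt T\le\delta hS/2$ of $o$.

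By convexity, numerical errors accumulate at most additively over the $T$ steps. One thus obtains $o'$ with $d(o,o')\le\delta h(S/2+r/4)$. Contraction toward $o'$ defines a $1$-Lipschitz map that differs from $f$ by at most $\delta(S/2+r/4)$ everywhere. Evaluate this map to accuracy $\delta r/4$. Since $S\le d_w(x)$, Assumption 2.4 holds with $D=(1/2-\delta)^{-1}$.

This value of $D$ is arbitrarily close to $2$. For large $A$, a union bound shows that all of the polynomially many calls succeed with probability $1-o(1)$, so the construction can be coupled with one whose routine never fails. Theorem 3.5 and the continuity of (6) in $D$ give the stated bounds, with the factor $\log n$ absorbed into $n^\epsilon$. ∎
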